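# Approximation Schemes for Fronthaul-Constrained Joint Transmission With a Bounded Leakage Budget and Bounded Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noncoherent joint transmission (JT) with limited fronthaul is usually designed by successive convex approximation (SCA), which certifies only stationarity. General global methods take time exponential in the number $I$ of users. It is shown herein that a limit $I_{th}$ on the leakage between each pair of users replaces $I$ in the exponent by the leakage budget $\kappa_0=\max\{1,I\cdot I_{th}/\sigma^2\}$, where $\sigma^2$ is the noise power. Suppose that each user has a fixed cluster with at most $M$ antennas, and that the number of streams is limited only by the antenna counts. One SCA step, taken from the best entry of a randomly generated list, comes within $\epsilon$ nats per user of the globally optimal sum rate under joint decoding. In a per-link rate model, the loss is multiplied by the cluster size. The running time is $2^{\tilde O(\kappa_0M/\epsilon)}$ times a polynomial, for arbitrary channels. Under the randomized exponential time hypothesis, the exponent cannot be reduced to $(\kappa_0M/\epsilon)^{1-\beta}$ for any $\beta>0$. A second scheme attains relative error $\epsilon$ in polynomial time when $\kappa_0$, $M$ and $\epsilon$ are fixed. It also selects the clusters from candidate lists of bounded size, provided that time sharing is allowed and the power and fronthaul limits apply on average.

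**Index Terms**—Approximation scheme, fronthaul constraint, noncoherent joint transmission, spectrum underlay, sum rate maximization, transmission point selection.

## I. INTRODUCTION

Cell-free networks serve each user from several transmission points (TPs). In noncoherent JT the TPs need not align their phases, but their precoders remain coupled through interference, and the fronthaul limits the rate that each TP can deliver. Servetnyk and Fung [1] studied this design under spectrum underlay, where the power leaked from the signal of one user to any other user is at most $I_{th}$. They maximized received power as a substitute for rate, handled the fronthaul constraint by SCA, and showed numerically that their distributed algorithm performs close to a centralized one. With limited fronthaul, neither algorithm has a guarantee relative to the best achievable sum rate. This paper asks whether that sum rate can be approached efficiently.

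Without further structure, [2] proved that sum rate maximization is NP-hard. Most designs are therefore local. [3] obtained stationary points by weighted mean-squared-error minimization, and [4] applied SCA to noncoherent JT with limited fronthaul. Related selection and precoding problems were recently treated in [5], [6]. Global solutions were obtained by monotonic optimization in [7], and by branch and bound in [8] for limited backhaul and in [9] for noncoherent JT. Their worst-case bounds are exponential in the number of users. [10] gave an approximation scheme for continuous spectrum management with a fixed number of users. [11] parameterized the Pareto boundary by pairwise interference levels, which still have to be searched. Exact polynomial-time solutions are known for special power control instances [12], and constant-factor guarantees are known for link scheduling under geometric path loss [13]. Table I compares the closest approaches. To the best of the author's knowledge, no polynomial-time approximation scheme was known for underlay JT with an unbounded number of users.

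**Table I. Comparison of designs.**

| | Guarantee | Limitations |
|---|---|---|
| [1] | Convergence analysis for the convex received-power problem | No global rate guarantee |
| [3], [4] | Stationary point | No global rate guarantee |
| [7]–[9] | Global | Exponential in $I$ |
| Algorithm 1 | Global, additive error | Fixed clusters, exponential in $\kappa_0M/\epsilon$ |
| Algorithm 2 | Global, relative error | Polynomial only for fixed parameters, selection uses time sharing |

The starting point is that the leakage limit of [1] applies to each pair of users separately. The interference at a user is thus a sum of small terms, and it can be predicted from the beams of a few randomly chosen users. Those beams can be enumerated, and once the interference has been predicted the design is convex.

Approximating a sum by a sample is Maurey's method [14]. Enumerating the sample is the exhaustive sampling technique of [15], also used in [16]. The random phases used below come from the usual rank recovery procedure, as in [1]. The lower bound spreads a sparse instance over a dense one using sign patterns, an idea related to [17]. The contributions are as follows.

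- For fixed clusters, one SCA step from a short list of starting points is proven to be globally near-optimal. For fixed $\kappa_0$, $M$ and $\epsilon$, the length of the list is bounded independently of the channels and of the numbers of users and TPs. The result also holds for MIMO log-determinant rates.
- A relative guarantee is given for concave nondecreasing utilities, such as the weighted sum rate and the minimum rate. With time sharing, it extends to TP selection.
- For the two rate models of Section II, the exponent $\kappa_0M/\epsilon$ is shown to be essentially optimal in each of its three parameters, assuming the randomized exponential time hypothesis (ETH).

Sections II and III give the model and the problem. The first algorithm is described in Section IV and its guarantees are stated in Section V. Section VI treats TP selection. Overhead and the lower bound are discussed in Section VII, and Section VIII concludes. Proofs are in the Appendices.

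*Notations:* Bold letters denote vectors and matrices, and logarithms are natural. For a vector $\mathbf c$ indexed by TPs, $c(\mathcal S)=\sum_{q\in\mathcal S}c^q$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. $\tilde O(K)$ hides powers of $\log K$. Arithmetic and convex programs are treated as exact. In finite precision, an additional error $\zeta$ costs a factor polynomial in the input length and $\log(1/\zeta)$.

## II. SYSTEM MODEL

There are $Q$ TPs with $n_T$ antennas each and $I$ users with $n_R$ antennas each. The channel from TP $q$ to user $i$ is an arbitrary matrix $\mathbf H_i^q\in\mathbb C^{n_R\times n_T}$. Powers are normalized so that $\sigma^2=1$. User $i$ is served by a cluster $\mathcal C_i$ of at most $s$ TPs, and $M\triangleq sn_T$.

Each TP $q\in\mathcal C_i$ assigns to user $i$ a transmit covariance $\mathbf Q_i^q\succeq\mathbf 0$ and a fronthaul share $c_i^q\ge0$. These variables are collected in $\mathbf x_i$, and $(\mathbf x_1,\dots,\mathbf x_I)$ is called a *design*. As in [1], the received power, the leakage, and the interference plus noise are

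$$R_i^q=tr(\mathbf H_i^q\mathbf Q_i^q\mathbf H_i^{qH}),\quad L_{ij}=\sum_{q\in\mathcal C_i}tr(\mathbf H_j^q\mathbf Q_i^q\mathbf H_j^{qH}),\quad N_i=1+\sum_{j\ne i}L_{ji}.\tag{1}$$

Two models are considered for the rate that a set $\mathcal S\subseteq\mathcal C_i$ can deliver:

$$\rho_i(\mathcal S,N)=\begin{cases}\sum_{q\in\mathcal S}\log(1+R_i^q/N),&\text{per-link model, with }\omega\triangleq s,\\[2pt] \log\big(1+R_i(\mathcal S)/N\big),&\text{joint decoding model, with }\omega\triangleq1.\end{cases}\tag{2}$$

The first is the model of [1]. For $n_R=1$, the second describes the Gaussian multiple access channel from the cluster to the user, with the signals of other users treated as noise.

In both models $\rho_i(\cdot,N)$ is nondecreasing, submodular and zero on the empty set. The rate of user $i$ is

$$\begin{aligned}r_i(\mathbf x_i,N)&=\max\{y(\mathcal C_i):\mathbf 0\le\mathbf y\le\mathbf c_i,\ y(\mathcal S)\le\rho_i(\mathcal S,N)\ \forall\mathcal S\subseteq\mathcal C_i\}\\&=\min_{\mathcal S\subseteq\mathcal C_i}\{\rho_i(\mathcal S,N)+c_i(\mathcal C_i\setminus\mathcal S)\},\end{aligned}\tag{3}$$

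evaluated at $N=N_i$. The second line is Edmonds' formula for polymatroids [18, Ch. 44].

## III. PROBLEM FORMULATION

### A. Design Objective

Given weights $w_i\ge0$ with sum $W$, the problem is

$$\max\ f\triangleq\sum_iw_i\,r_i(\mathbf x_i,N_i)\tag{4a}$$

$$s.t.\quad L_{ij}\le I_{th},\quad i\ne j,\tag{4b}$$

$$\sum_itr(\mathbf Q_i^q)\le P^q,\quad\sum_ic_i^q\le C^q,\quad q=1,\dots,Q.\tag{4c}$$

A design satisfying (4b) and (4c) is *feasible*. The next lemma connects (4) to the constraints of [1].

**Lemma 1.** *Any feasible design can be converted in polynomial time, without lowering any rate, into a feasible design with $\mathrm{rank}(\mathbf Q_i^q)\le\min\{n_T,n_R\}$. In the per-link model, the converted design also satisfies*

$$\sum_i\log(1+R_i^q/N_i)\le C^q,\quad q=1,\dots,Q.\tag{5}$$

Inequality (5) is the fronthaul constraint (16) of [1]. Conversely, if (5) holds, the link capacities can be used as the shares. In the per-link model, (4) is therefore weighted sum rate maximization under the leakage, power and fronthaul constraints of [1]. It is assumed throughout that a link may carry $B\ge\min\{n_T,n_R\}$ streams.

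### B. Diffuse Interference

The analysis uses (4b) only through the following property.

**Definition 1.** *For $\kappa,\Gamma\ge1$, a design is $(\kappa,\Gamma)$-diffuse if $N_i\le\Gamma$ for all $i$ and $L_{ji}\le\kappa N_i/I$ for all $j\ne i$.*

Every design satisfying (4b) is $(\kappa_0,2\kappa_0)$-diffuse, where $\kappa_0=\max\{1,I\cdot I_{th}\}$. The definition also admits strong interference, as long as no single interferer dominates. Theorems 1 and 3 below remain valid if (4b) is omitted, and $\Gamma$ enters their exponents only through logarithms.

## IV. SAMPLING-BASED SCA ALGORITHM WITH FIXED CLUSTERS

### A. Local Codebooks

Each TP first builds a codebook for every user that it may serve.

**Lemma 2.** *Let $k\ge2$. Using only its own channels, TP $q$ can construct for user $j$ a set $\mathcal B_j^q\subset\mathbb C^{n_T}$ of size $(kM\Gamma)^{O(n_T)}$ with the following property. If $\|\mathbf H_i^q\mathbf f\|^2\le n_T\Gamma$ for all $i\ne j$, then some $\tilde{\mathbf f}\in\mathcal B_j^q$ satisfies*

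$$\big\|\mathbf H_i^q(\mathbf f\mathbf f^H-\tilde{\mathbf f}\tilde{\mathbf f}^H)\mathbf H_i^{qH}\big\|_*\le\frac1{k^2s}\quad\text{for all }i\ne j.\tag{6}$$

*The construction takes time polynomial in the input size and in this bound on $|\mathcal B_j^q|$.*

### B. Interference Dictionary

Users $j_1,\dots,j_k$ are drawn independently and uniformly. Each choice of beams $\tilde{\mathbf f}_t^q\in\mathcal B_{j_t}^q$, for $t\le k$ and $q\in\mathcal C_{j_t}$, defines a vector $\hat{\mathbf N}$ with entries

$$\hat N_i=1+\sum_{t:\,j_t\ne i}\ \sum_{q\in\mathcal C_{j_t}}\|\mathbf H_i^q\tilde{\mathbf f}_t^q\|^2.\tag{7}$$

The *dictionary* $\mathcal D$ is the set of all these vectors, so $|\mathcal D|\le(kM\Gamma)^{O(kM)}$. The beams in (7) are never transmitted and need not satisfy (4b) or (4c).

**Lemma 3.** *Fix a $(\kappa,\Gamma)$-diffuse design and let $k\ge4\kappa$. There is a random vector $\hat{\mathbf N}$, determined by the sampled users and by independent auxiliary randomness, that always lies in $\mathcal D$ and satisfies, for every $i$,*

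$$\mathbb E(\hat N_i-N_i)^2\le\frac{8\kappa}kN_i^2,\qquad\Pr(\hat N_i<N_i/2)\le e^{-k/(64\kappa)}.\tag{8}$$

### C. Convex Surrogate

The function $r_i(\mathbf x_i,N)+\omega\log N$ is jointly concave in $(\mathbf x_i,N)$. Indeed, in the two models $\rho_i(\mathcal S,N)+\omega\log N$ equals

$$\sum_{q\in\mathcal S}\log(N+R_i^q)+(s-|\mathcal S|)\log N\qquad\text{and}\qquad\log(N+R_i(\mathcal S)),$$

respectively, and the minimum in (3) preserves concavity. Replacing the remaining convex term $-\omega\log N_i$ by its tangent at $\hat N_i$ gives

$$f_{\hat{\mathbf N}}\triangleq\sum_iw_i\big[r_i(\mathbf x_i,N_i)-\omega D(N_i/\hat N_i)\big],\qquad D(x)\triangleq x-1-\log x\ge0.\tag{9}$$

Since $N_i$ is affine in the design, $f_{\hat{\mathbf N}}$ is a concave lower bound on $f$. Maximizing it is one SCA step.

---

**Algorithm 1:** SCA from a sampled interference dictionary.

0. *Initialization:* Choose $\kappa,\Gamma\ge1$ and $\epsilon\in(0,1]$. Set $k=\lceil64\kappa(3/\epsilon+\log\Gamma)\rceil$.
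1. *Sampling:* Draw $k$ users and form $\mathcal D$ by (7).
2. *Convex optimization:* For each $\hat{\mathbf N}\in\mathcal D$, maximize (9) subject to (4b) and (4c).
3. *Output:* Keep the solution with the largest $f$ and apply Lemma 1.

---

## V. GLOBAL PERFORMANCE

**Theorem 1.** *Global guarantee. Let the clusters be fixed. Algorithm 1 solves $(kM\Gamma)^{O(kM)}$ convex programs and returns a feasible design. For any given feasible $(\kappa,\Gamma)$-diffuse design with objective $f^\star$, the returned design satisfies*

$$f\ge f^\star-\epsilon\omega W$$

*with probability at least $2/3$.*

Independent repetitions reduce the failure probability geometrically. Further SCA steps can only increase $f$.

**Corollary 1.** *Let the clusters be fixed, and let $K=\kappa_0M/\epsilon$. With $\kappa=\kappa_0$ and $\Gamma=2\kappa_0$, Algorithm 1 comes within $\epsilon\omega W$ of the global optimum of (4) with probability at least $2/3$. Its running time is $2^{O(K\log^2(2K))}$ times a polynomial in the input size.*

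This follows because every feasible design is then diffuse, $kM=O(K\log2K)$, and $\log(kM\Gamma)=O(\log2K)$.

The scalar $N_i$ ignores the spatial structure of the interference. The same argument covers receivers that exploit it. Define

$$\boldsymbol\Sigma_i=\mathbf I+\sum_{j\ne i}\sum_{q\in\mathcal C_j}\mathbf H_i^q\mathbf Q_j^q\mathbf H_i^{qH},\qquad\rho_i(\mathcal S)=\log\det\Big(\mathbf I+\boldsymbol\Sigma_i^{-1}\sum_{q\in\mathcal S}\mathbf H_i^q\mathbf Q_i^q\mathbf H_i^{qH}\Big),\tag{10}$$

and define the rates by (3). Form $\hat{\boldsymbol\Sigma}_i$ as in (7), with $\mathbf I$ in place of $1$ and outer products in place of squared norms. In (9), replace $\omega D(N_i/\hat N_i)$ by

$$D_i=tr(\hat{\boldsymbol\Sigma}_i^{-1}\boldsymbol\Sigma_i)-n_R-\log\det(\hat{\boldsymbol\Sigma}_i^{-1}\boldsymbol\Sigma_i).$$

**Theorem 2.** *MIMO rates. With these substitutions, Corollary 1 holds for the rates (10) with loss at most $\epsilon n_RW$.*

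For $s=1$ and large $C^q$, this is the weighted sum rate problem of [3] with (4b) added.

Lemmas 1 and 2 are proven in Appendix A, Lemma 3 in Appendix B, and Theorems 1 and 2 in Appendix C.

## VI. EXTENSION TO RELATIVE ACCURACY AND TP SELECTION

An additive guarantee says little when the rates are small. A relative guarantee is obtained by predicting all the $N_i$ accurately at once and imposing the prediction as a cap. Let $U$ be an efficiently computable, continuous, concave and nondecreasing utility of the rate vector. For fixed clusters and a cap vector $\boldsymbol\nu\ge\mathbf 1$, consider the convex program

$$\max\ U\big((r_i(\mathbf x_i,\nu_i))_i\big)\quad s.t.\quad\text{(4b), (4c)},\quad N_i\le\nu_i\ \ \forall i.\tag{11}$$

For TP selection, each user has a list of at most $A$ candidate TPs, and any subset of at most $s$ of them is an allowed cluster. A *schedule* divides time among finitely many designs, called slots. It is *admissible* if every slot uses allowed clusters and satisfies (4b), and if (4c) holds on average. Its rates are time averages. A single feasible design is a special case.

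Given a finite set $\mathcal V$ of caps, let $\pi_{\boldsymbol\nu}$ be the fraction of time assigned to cap $\boldsymbol\nu$. Let $z_{\boldsymbol\nu i\mathcal C}\ge0$ be the part of that time in which user $i$ uses cluster $\mathcal C$. Let $\mathbf x_{\boldsymbol\nu i\mathcal C}$ be the corresponding covariances and shares, multiplied by $z_{\boldsymbol\nu i\mathcal C}$. The selection program is

$$\begin{aligned}\max\ &U(\bar{\mathbf r}),\qquad\bar r_i=\sum_{\boldsymbol\nu,\mathcal C}z_{\boldsymbol\nu i\mathcal C}\;r_i(\mathbf x_{\boldsymbol\nu i\mathcal C}/z_{\boldsymbol\nu i\mathcal C},\,\nu_i)\\ s.t.\ &\sum_{\boldsymbol\nu}\pi_{\boldsymbol\nu}=1,\quad\sum_{\mathcal C}z_{\boldsymbol\nu i\mathcal C}=\pi_{\boldsymbol\nu},\quad L_{ij}(\mathbf x_{\boldsymbol\nu i\mathcal C})\le z_{\boldsymbol\nu i\mathcal C}I_{th}\ \ (j\ne i),\\&\sum_{j\ne i}\sum_{\mathcal C}L_{ji}(\mathbf x_{\boldsymbol\nu j\mathcal C})\le\pi_{\boldsymbol\nu}(\nu_i-1),\\&\text{(4c) holds for the totals }\textstyle\sum_{\boldsymbol\nu,\mathcal C}\mathbf x_{\boldsymbol\nu i\mathcal C}.\end{aligned}\tag{12}$$

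Each term of $\bar r_i$ is the perspective of a concave function, extended continuously by $0$ at $z=0$. Hence (12) is convex.

---

**Algorithm 2:** Design and selection from sampled interference caps.

0. *Initialization:* Choose $\kappa,\Gamma\ge1$ and $\epsilon\in(0,1]$. Set $k=\lceil288\kappa/\epsilon^2\rceil$. Let $m$ be the least odd integer that is at least $8\log(3I(I+2Q+1))$.
1. *Sampling:* Form $m$ independent dictionaries. For TP selection, also enumerate the allowed clusters of each sampled user in (7).
2. *Caps:* For every way of picking one vector from each dictionary, take the entrywise median and divide it by $1-\epsilon/3$. Call the resulting set $\mathcal V$.
3. *Output:* For fixed clusters, solve (11) for every $\boldsymbol\nu\in\mathcal V$ and keep the best design. For TP selection, solve (12) and form a schedule as in Appendix D. Apply the conversion of Lemma 1 to each design used.

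---

**Theorem 3.** *Relative guarantee. Algorithm 2 runs in time $(I+Q)^{O(kM\log(kM\Gamma A))}$ times a polynomial in the input size, where $A=s$ for fixed clusters.*

*(a) For fixed clusters, let $\mathbf r^\star$ be the rates of any given feasible $(\kappa,\Gamma)$-diffuse design. The algorithm returns a single feasible design. With probability at least $2/3$, its rates satisfy $U(\mathbf r)\ge U(\mathbf r^\star/(1+\epsilon))$.*

*(b) For TP selection, let $\mathbf r^\star$ be the rates of any given admissible schedule with $(\kappa,\Gamma)$-diffuse slots. The algorithm returns an admissible schedule with the same guarantee.*

With $\kappa=\kappa_0$ and $\Gamma=2\kappa_0$, the diffuseness condition is automatic. The weighted sum rate and the minimum rate are then approximated within a factor $1+\epsilon$ of the global optimum. For fixed $\kappa_0$, $M$ and $\epsilon$, the time is polynomial if $A$ is fixed, and quasi-polynomial if every TP is a candidate for every user.

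## VII. ALGORITHM OVERHEAD AND COMPLEXITY

Algorithm 1 does not require the channels to be collected at one node. Once the TPs share the sampled users and an index into the dictionary, each computes its own terms of (7). One network-wide sum of $I$ numbers then gives $\hat{\mathbf N}$.

The term of user $i$ in (9) can be assigned to one TP of its cluster, which keeps local copies of $N_i$, $R_i^q$ and $c_i^q$. The objective becomes a sum of local concave functions with linear coupling constraints. This is the form addressed by dual decomposition [1], [20]. No new bound on the number of consensus rounds is claimed here.

The dominant cost is the length of the dictionary. The next theorem shows that no algorithm can avoid a comparable cost. The randomized ETH states that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$ for bounded-error algorithms.

**Theorem 4.** *Optimality of the exponent. There is a constant $\epsilon_0>0$ such that the following holds in either model of (2). Consider estimating the optimum of (4) within $\epsilon\omega I$, with $n_T=n_R=2$, unit weights and fixed clusters.*

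*(a) Under the randomized ETH, there is no $\beta>0$ for which this can be done in time $2^{(\kappa_0M/\epsilon)^{1-\beta}}$ times a polynomial. This remains true if any two of the restrictions $\kappa_0=1$, $s=1$ and $\epsilon=\epsilon_0$ are imposed.*

*(b) Under any two of these restrictions, the problem is NP-hard, with $1/\epsilon$ polynomially bounded in the input size.*

See Appendix E for the proof. In particular, unless P = NP, bounded leakage alone does not give a deterministic approximation scheme, and neither do bounded clusters alone.

## VIII. CONCLUSION

For fixed clusters under a pairwise leakage limit, the cost of approaching the optimal sum rate of fronthaul-constrained JT is governed by $\kappa_0M/\epsilon$. At a fixed value of this parameter, the numbers of users and TPs enter only polynomially. Under the randomized ETH, the exponent is essentially the best possible.

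The constants are large, so the results concern complexity and are not proposed for real-time use. The exponent of Theorem 3 is not shown to be optimal. Selection without time sharing, and stream limits $B<\min\{n_T,n_R\}$, are not covered.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof (Lemma 1).* Drop the indices of one link. Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf Q^{1/2}\mathbf H^H$, and put $\mathbf Q'=\mathbf Q^{1/2}\boldsymbol\Pi\mathbf Q^{1/2}$. Then $\mathbf Q'\preceq\mathbf Q$, $\mathbf H\mathbf Q'\mathbf H^H=\mathbf H\mathbf Q\mathbf H^H$, and $\mathrm{rank}(\mathbf Q')\le\min\{n_T,n_R\}$. Applying this to every link preserves the useful signals and increases no power or leakage.

In the per-link model, next put $y_i^q=\min\{c_i^q,\log(1+R_i^q/N_i)\}$, so that $r_i=\sum_qy_i^q$. Scale each $\mathbf Q_i^q$ by a factor $t_i^q\in[0,1]$, chosen to minimize $\sum_{i,q}t_i^q$ subject to

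$$t_i^qR_i^q\ge(e^{y_i^q}-1)N_i(\mathbf t).$$

This linear program is feasible at $\mathbf t=\mathbf 1$. If a constraint were slack at the minimizer, its $t_i^q$ would be positive. It could then be reduced, which only relaxes the other constraints. All constraints are therefore tight. Each link now has capacity exactly $y_i^q\le c_i^q$, which preserves the rates and gives (5). $\square$

*Proof (Lemma 2).* Let $\mathbf G_i=\mathbf H_i^{qH}\mathbf H_i^q$ for $i\ne j$. If all of these vanish, take $\mathcal B_j^q=\{\mathbf 0\}$. Otherwise they span a real space of dimension $d\le n_T^2$. By [19], one can find in polynomial time $d$ of them such that every $\mathbf G_i$ is a combination of these $d$ with coefficients in $[-2,2]$.

Let $\mathbf G$ be twice the sum of the $d$ chosen matrices. Then $\mathbf G_i\preceq\mathbf G$ for all $i\ne j$. Moreover, every $\mathbf f$ in the statement satisfies $\|\mathbf G^{1/2}\mathbf f\|^2\le\gamma^2\triangleq2n_T^3\Gamma$.

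In the range of $\mathbf G^{1/2}$, take a cubic grid with covering radius $h=1/(3\gamma k^2s)$ and keep its points of norm at most $2\gamma$. The real dimension is at most $2n_T$, so there are $(kM\Gamma)^{O(n_T)}$ such points. Let $\mathcal B_j^q$ contain one preimage of each under $\mathbf G^{1/2}$.

For every $\mathbf f$ in the statement, some $\tilde{\mathbf f}\in\mathcal B_j^q$ satisfies $\|\mathbf G^{1/2}(\mathbf f-\tilde{\mathbf f})\|\le h$. With $\mathbf u=\mathbf H_i^q\mathbf f$ and $\tilde{\mathbf u}=\mathbf H_i^q\tilde{\mathbf f}$,

$$\|\mathbf u\mathbf u^H-\tilde{\mathbf u}\tilde{\mathbf u}^H\|_*\le\|\mathbf u-\tilde{\mathbf u}\|(\|\mathbf u\|+\|\tilde{\mathbf u}\|)\le3\gamma h,$$

which is (6). $\square$

## APPENDIX B
## PROOF OF LEMMA 3

Let $\mathbf e$ have independent entries that are uniform on the fourth roots of unity. For $\mathbf A\succeq\mathbf 0$,

$$\mathbb E\,\mathbf e^H\mathbf A\mathbf e=tr\,\mathbf A,\qquad\mathbb E(\mathbf e^H\mathbf A\mathbf e)^2=(tr\,\mathbf A)^2+\sum_{a\ne b}|[\mathbf A]_{ab}|^2\le2(tr\,\mathbf A)^2.\tag{13}$$

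Take independent copies $\mathbf e_t^q\in\mathbb C^{n_T}$ and define

$$\mathbf f_t^q=\sqrt{I/k}\;(\mathbf Q_{j_t}^q)^{1/2}\mathbf e_t^q,\qquad Y_{ti}=\mathbb 1\{j_t\ne i\}\sum_{q\in\mathcal C_{j_t}}\|\mathbf H_i^q\mathbf f_t^q\|^2.$$

For fixed $i$, the $Y_{ti}$ are independent and nonnegative, and $\sum_t\mathbb EY_{ti}=N_i-1$. Given $j_t=j\ne i$, the variable $Y_{ti}$ is a positive semidefinite quadratic form in the stacked phases, with trace $(I/k)L_{ji}$. By (13) and Definition 1,

$$\sum_t\mathbb EY_{ti}^2\le\frac{2I}k\sum_{j\ne i}L_{ji}^2\le\frac{2\kappa}kN_i^2\triangleq v_i.\tag{14}$$

For $i\ne j_t$,

$$\|\mathbf H_i^q\mathbf f_t^q\|^2\le(I/k)\,n_TL_{j_ti}\le n_T\kappa\Gamma/k\le n_T\Gamma.$$

Lemma 2 therefore supplies codebook vectors $\tilde{\mathbf f}_t^q$. Let $\hat{\mathbf N}\in\mathcal D$ be the resulting vector (7). At most $ks$ beams are replaced, so

$$\Big|\hat N_i-1-\sum_tY_{ti}\Big|\le1/k.\tag{15}$$

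Since $1/k\le\sqrt{v_i}$, (14) and (15) give $\mathbb E(\hat N_i-N_i)^2\le4v_i$. This is the first bound in (8).

If $\hat N_i<N_i/2$, then (15) and $1/k\le N_i/4$ imply $\sum_t(\mathbb EY_{ti}-Y_{ti})>N_i/4$. For $\lambda,y\ge0$, $e^{-\lambda y}\le1-\lambda y+\lambda^2y^2/2$. Hence, by independence,

$$\mathbb E\exp\Big(\lambda\sum_t(\mathbb EY_{ti}-Y_{ti})\Big)\le e^{\lambda^2v_i/2}.$$

Markov's inequality with $\lambda=N_i/(4v_i)$ bounds the probability by $\exp(-N_i^2/(32v_i))=e^{-k/(64\kappa)}$. $\square$

## APPENDIX C
## PROOFS OF THEOREMS 1 AND 2

*Proof (Theorem 1).* Apply Lemma 3 to the given design. Since $\log x\ge1-1/x$,

$$D(N_i/\hat N_i)\le\frac{(\hat N_i-N_i)^2}{N_i\hat N_i}.$$

If $\hat N_i\ge N_i/2$, the right-hand side is at most $2(\hat N_i-N_i)^2/N_i^2$. Otherwise it is at most $N_i/\hat N_i\le\Gamma$. By (8) and the choice of $k$,

$$\mathbb E\,D(N_i/\hat N_i)\le\frac{16\kappa}k+\Gamma e^{-k/(64\kappa)}\le\frac\epsilon{12}+e^{-3/\epsilon}\le\frac\epsilon3,$$

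where the last step uses $e^x\ge ex$. By Markov's inequality, $\sum_iw_iD(N_i/\hat N_i)\le\epsilon W$ with probability at least $2/3$.

On this event, the given design has surrogate value $f_{\hat{\mathbf N}}\ge f^\star-\epsilon\omega W$. Because $\hat{\mathbf N}\in\mathcal D$, Step 2 finds a feasible design whose surrogate value is at least as large. Its true objective is no smaller than its surrogate value, and Step 3 does not lower it. $\square$

*Proof (Theorem 2).* The surrogate is concave because $\log\det\boldsymbol\Sigma_i$ cancels in $r_i-D_i$. It is a lower bound because $D_i\ge0$.

Apply $D(x)\le x+1/x-2$ to the eigenvalues of $\hat{\boldsymbol\Sigma}_i^{-1}\boldsymbol\Sigma_i$. With $\mathbf E_i=\hat{\boldsymbol\Sigma}_i-\boldsymbol\Sigma_i$ and $\hat{\boldsymbol\Sigma}_i\succeq\mathbf I$, this gives

$$D_i\le tr(\hat{\boldsymbol\Sigma}_i^{-1}\mathbf E_i\boldsymbol\Sigma_i^{-1}\mathbf E_i)\le\|\boldsymbol\Sigma_i^{-1/2}\mathbf E_i\|_F^2.$$

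Use the beams of Appendix B for an optimal design, and let $\mathbf Y_{ti}$ be $Y_{ti}$ with outer products in place of squared norms. Then $\sum_t\mathbb E\mathbf Y_{ti}=\boldsymbol\Sigma_i-\mathbf I$ and

$$\|\boldsymbol\Sigma_i^{-1/2}\mathbf Y_{ti}\|_F^2\le tr(\mathbf Y_{ti})\;tr(\boldsymbol\Sigma_i^{-1}\mathbf Y_{ti}).$$

Given $j_t$, both factors are positive semidefinite quadratic forms in the phases. By (13) and the Cauchy–Schwarz inequality, the mean of their product is at most twice the product of their means. The first mean is at most $(I/k)I_{th}\le\kappa_0/k$. Therefore

$$\sum_t\mathbb E\|\boldsymbol\Sigma_i^{-1/2}\mathbf Y_{ti}\|_F^2\le\frac{2\kappa_0}k\,tr\big(\boldsymbol\Sigma_i^{-1}(\boldsymbol\Sigma_i-\mathbf I)\big)\le\frac{2\kappa_0n_R}k.$$

By independence, this bounds the mean squared error before quantization. By (6) and $\boldsymbol\Sigma_i\succeq\mathbf I$, quantization changes $\|\boldsymbol\Sigma_i^{-1/2}\mathbf E_i\|_F$ by at most $1/k$. Thus $\mathbb ED_i\le8\kappa_0n_R/k\le\epsilon n_R/3$, and the proof ends as for Theorem 1. The rank reduction of Lemma 1 still applies, since (10) is nonincreasing in $\boldsymbol\Sigma_i$. $\square$

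## APPENDIX D
## PROOF OF THEOREM 3

*Accuracy of the caps.* Fix a diffuse design. Lemma 3 also applies under TP selection, because the clusters of the design are among those enumerated. By Chebyshev's inequality, each of the $m$ independent estimates of $N_i$ has relative error above $\epsilon/3$ with probability at most $72\kappa/(k\epsilon^2)\le1/4$. By Hoeffding's inequality, their median has such an error with probability at most $e^{-m/8}$.

Note that $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Except with probability $Ie^{-m/8}\le1/(3(I+2Q+1))$, some $\boldsymbol\nu\in\mathcal V$ therefore satisfies

$$N_i\le\nu_i\le(1+\epsilon)N_i\quad\text{for all }i.\tag{16}$$

Since $\log(1+x/t)\ge\log(1+x)/t$ for $t\ge1$, (3) and (16) give

$$r_i(\mathbf x_i,\nu_i)\ge r_i(\mathbf x_i,N_i)/(1+\epsilon).\tag{17}$$

*Part (a).* For this cap, the given design is feasible in (11) and has value at least $U(\mathbf r^\star/(1+\epsilon))$. The true rates of any solution of (11) are at least those in its objective, because $r_i$ is nonincreasing in $N$. This proves (a).

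*Value of (12).* The average rates, powers and fronthaul loads of the given schedule form a point of $\mathbb R^{I+2Q}$. By Carathéodory's theorem, at most $I+2Q+1$ of its slots suffice to reproduce this point. With probability at least $2/3$, each of these slots has a cap satisfying (16).

Add each slot, multiplied by its duration, to the variables of (12) indexed by its cap and its clusters. The result is feasible. A perspective of a concave function is superadditive, so (17) gives $\bar{\mathbf r}\ge\mathbf r^\star/(1+\epsilon)$.

*Forming a schedule.* Take a solution of (12) and discard the variables with $z=0$. Choose $\boldsymbol\nu$ with probability $\pi_{\boldsymbol\nu}$. Let each user $i$ choose cluster $\mathcal C$ with probability $z_{\boldsymbol\nu i\mathcal C}/\pi_{\boldsymbol\nu}$ and use the covariances in $\mathbf x_i=\mathbf x_{\boldsymbol\nu i\mathcal C}/z_{\boldsymbol\nu i\mathcal C}$.

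The choices are made pairwise independent as follows. Draw $(a,b)$ uniformly from $[0,1)^2$. User $i$ splits $[0,1)$ into intervals with the required lengths and takes the one containing $(a+ib)\bmod1$. For $i\ne j$, the map $(a,b)\mapsto(a+ib,a+jb)$ is a surjective homomorphism of the torus, so it preserves the uniform distribution. The choices are constant on the cells of an arrangement of $O(I^2(A+1)^s)$ lines. These cells, for all $\boldsymbol\nu$, are the slots, and their probabilities are the durations.

Every slot satisfies (4b), and the power limits hold on average. It remains to assign the shares. Condition on $\boldsymbol\nu$ and on the cluster $\mathcal C$ of user $i$. Each term of $N_i$ depends on the choice of only one other user. Pairwise independence and (12) thus give $\mathbb EN_i\le\nu_i$ under this conditioning. Since $\rho_i(\mathcal S,\cdot)$ is convex and nonincreasing, Jensen's inequality yields

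$$\rho_i(\mathcal S,\nu_i)\le\mathbb E\,\rho_i(\mathcal S,N_i)\quad\text{for all }\mathcal S\subseteq\mathcal C.\tag{18}$$

Let $\mathbf y\le\mathbf c_i$ attain the maximum in (3) at $N=\nu_i$. By (18), $\mathbf y$ lies in the polymatroid of $\mathbb E\rho_i(\cdot,N_i)$. The polymatroid of a sum of nondecreasing submodular functions that vanish on the empty set is the Minkowski sum of their polymatroids [18, Ch. 44]. Hence $\mathbf y$ is the conditional average of vectors $\mathbf y^{\rm slot}$, each in the polymatroid of its own slot. These vectors can be found by linear programming.

Use $\mathbf y^{\rm slot}$ as the shares of user $i$ in that slot. By (3), its rate there is $y^{\rm slot}(\mathcal C)$. The conditional average of its shares is $\mathbf y\le\mathbf c_i$, and that of its rate is $r_i(\mathbf x_i,\nu_i)$. Removing the conditioning shows that the schedule is admissible and has rates $\bar{\mathbf r}$. This proves (b).

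*Running time.* There are at most $(kM\Gamma A)^{O(kMm)}$ caps, and $m=O(\log(I+Q))$. All other steps are polynomial in $|\mathcal V|$, $(A+1)^s$ and the input size. $\square$

## APPENDIX E
## PROOF OF THEOREM 4

The following standard fact is used. There are an integer $\Delta$ and a rational $\eta>0$ for which the next problem is NP-hard: given an $n$-vertex graph of maximum degree at most $\Delta$ and an integer $T$, decide whether the maximum cut is at least $T$ or at most $T-\eta n$. Under the randomized ETH, this cannot be done in time $2^{n^{1-\beta}}$ for any $\beta>0$. The fact follows from sparsification [21], the quasi-linear PCP of [22], and the linear-size reductions of [23].

Let $g,s,b$ be positive integers with

$$b\ge b_0\triangleq\lceil(16/\eta)^2\rceil,\qquad n\le gsb\le2n.$$

An instance of (4) will be built with $\kappa_0\le g$ and clusters of size at most $s$, for which an accuracy of order $1/b$ decides the cut problem.

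*Blocks and teams.* Color the edges greedily with at most $2\Delta$ colors, so that each color class is a matching. Split the classes into *blocks* of at most $b$ edges. There are at most $2\Delta+\Delta n/(2b)\le3\Delta gs$ blocks.

Add disjoint edges on new vertices until there are exactly $3\Delta gs$ blocks, each with exactly $b$ edges. Each new edge raises the maximum cut by one, so the gap $\eta n$ is unchanged. Delete isolated vertices and call the result $G'$. It has at most $6\Delta gsb$ vertices.

A vertex shares a block with fewer than $2\Delta b$ other vertices. Color the vertices with $2\Delta b$ colors so that vertices sharing a block get different colors. Split the color classes into *teams* of at most $s$ vertices. There are at most $2\Delta b+6\Delta gb\le8\Delta gb$ teams, and no block touches two vertices of one team.

*The network.* Take a four-wise independent multiset of sign vectors in $\{\pm1\}^b$ with uniform marginals, whose size $V_0$ is polynomial in $b$ [24]. Put

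$$V=11\Delta sbV_0^2,\qquad\theta=\frac1{11\Delta},\qquad I_{th}=\frac\theta{sbV}.$$

Then $\sqrt{I_{th}}$ is rational. Every TP serves one user through the $2\times2$ identity channel and has $P^q=C^q=1$. Since $1>\log2$, the fronthaul never limits a rate. There are two kinds of users.

- Each team has $sV$ *senders*. A sender has one TP for each vertex of its team.
- Each block has $bV$ *listeners*, each served by $\omega$ TPs. A listener carries a sign vector $\boldsymbol\chi$ indexed by the edges of its block. Every member of the multiset is used equally often in each block.

Orient the edges arbitrarily, and consider a listener and an edge $e=(u,v)$ of its block. If $\chi_e=1$, the listener hears antenna 1 of every TP of $u$ and antenna 2 of every TP of $v$. If $\chi_e=-1$, the two antennas are exchanged. Each of these channels has a single nonzero entry, equal to $\sqrt{I_{th}}$. All other cross channels are zero.

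A listener hears at most one antenna of any sender, so (4b) follows from the power limits. The network has polynomial size and $I\le11\Delta gsbV$ users. Hence

$$I\cdot I_{th}\le g,\qquad I\le2nV/\theta.\tag{19}$$

*Full power is optimal.* The TPs of a listener cause no interference, so they use full power. The rate of a listener is then $\omega\phi(N_i)$, where $\phi(N)=\log(1+1/N)$. On $N\ge1$, $|\phi'|\le1/2$ and $|\phi'''|\le2$. Also, $\phi''(1+\theta)\ge1/2$.

Senders receive no interference. In either model, raising the power of one of a sender's TPs increases its rate with slope at least $\omega/(2s)$. At most $\Delta bV$ listeners hear that TP, so their total rate falls with slope at most $\Delta bVI_{th}\omega/2=\omega/(22s)$. Every TP therefore uses full power at an optimum.

*The optimum encodes the cut.* At full power, write the average powers on the two antennas of the $sV$ TPs of vertex $v$ as $(1\pm x_v)/2$. Every $\mathbf x$ with entries in $[-1,1]$ is attainable. For $e=(u,v)$, put $d_e=(x_u-x_v)/2$. A listener has

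$$N_i=1+\theta+Z,\qquad Z=\frac\theta b\sum_{e\in\text{block}}\chi_ed_e,\qquad|Z|\le\theta.$$

Averaging over the listeners of a block, four-wise independence gives

$$\mathbb EZ=0,\qquad\mathbb EZ^2=\frac{\theta^2}{b^2}\sum_ed_e^2,\qquad\mathbb E|Z|^3\le(\mathbb EZ^4)^{3/4}\le3\theta^3b^{-3/2}.$$

Put $a=\phi''(1+\theta)\theta^2/(2b^2)\ge\theta^2/(4b^2)$. By Taylor's theorem,

$$\Big|\mathbb E\phi(1+\theta+Z)-\phi(1+\theta)-a\sum_{e\in\text{block}}d_e^2\Big|\le\theta^3b^{-3/2}.$$

Summed over the $3\Delta gs$ blocks, these errors are at most

$$3\Delta gs\,\theta^3b^{-3/2}\le\theta^2nb^{-5/2}\le4an/\sqrt b\le a\eta n/4.$$

The sum of $d_e^2$ over all edges is convex in $\mathbf x$. Its maximum is therefore attained at a sign vector and equals $\mathrm{maxcut}(G')$. Consequently, the optimum $f_{\rm opt}$ of (4) satisfies

$$\big|f_{\rm opt}-F-\omega bVa\cdot\mathrm{maxcut}(G')\big|\le\omega bVa\,\eta n/4,$$

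where $F$ is the total full-power rate of the senders plus $\omega\phi(1+\theta)$ for each listener. The constant $F$ is computable in polynomial time to the required precision.

By (19), the optima in the two cases of the cut problem are separated by at least

$$\frac{\omega bVa\,\eta n}2\ge\frac{\theta^3\eta}{16b}\,\omega I.$$

An estimate within $\epsilon\omega I$, with $\epsilon=\theta^3\eta/(64b)$, therefore decides the cut problem. For this instance, $\kappa_0M/\epsilon=O(gsb)=O(n)$.

Finally, set $\epsilon_0=\theta^3\eta/(64b_0)$ and let $n\ge b_0$. The choices

$$(g,s,b)=(\lceil n/b_0\rceil,1,b_0),\qquad(1,\lceil n/b_0\rceil,b_0),\qquad(1,1,n)$$

realize the three pairs of restrictions, which proves (b). In each case, an algorithm as in (a) would solve the cut problem in time $2^{O(n^{1-\beta})}$ times a polynomial, contradicting the fact stated above. $\square$
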